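\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp Limits of Sequential Linear System Identification\\ Under Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanakeri and Mitra showed that the transition matrix $A$ of a linear system can be learned with failure probability $\delta$ from $O(L)$ samples, where $L=\log(1/\delta)$, even if the noise has only four moments. We determine how far this can be improved when the learner uses the data to decide when to reset the system and when to stop. We fix the system, the accuracy, and an i.i.d.\ isotropic noise law with known variance and known kurtosis $\kappa>1$, and we let $\delta\to0$. The answer depends on the smallest modulus $\rho$ of an eigenvalue of $A$. If $\rho>1$, the optimal median number of transitions is asymptotic to $\sqrt{L/(2H(A))}$. This is exponentially larger than the $\Theta(\log L)$ needed when the noise is known to be Gaussian. The constant $H(A)$ is arithmetic: for scaled planar rotations, it is discontinuous at every angle that is a rational multiple of $\pi$. For noise with a bounded density, the optimum is asymptotic to $\frac25L/\log L$ if $\rho=1$, against $\Theta(\sqrt L)$ in the Gaussian model, and it is $\Theta(L)$ in both models if $\rho<1$. The lower bounds cover all reset policies. One algorithm, which does not know $A$, comes within any prescribed factor $1+\gamma$ of both constants; we do not claim that it is computationally efficient. Finally, if the variance is unknown, the optimum for $\rho>1$ rises to $(1+o(1))L/\log L$.
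\end{abstract}

\section{Introduction}
A controller designed from data is only as reliable as the error bound attached to the learned model. When safety is at stake, this bound must hold with a very small failure probability $\delta$, and it should not rest on a guess about the tails of the disturbances. Kanakeri and Mitra~\cite{KM} showed that these two demands are compatible. For the system $x_{t+1}=Ax_t+w_t$ with noise having four moments, their algorithm \texttt{Robust-SysID} reaches any fixed accuracy from $O(\log(1/\delta))$ trajectories, the same order as under Gaussian noise. They close by asking for information-theoretic lower bounds, for a treatment of unstable systems observed along one trajectory, and for data-dependent bounds.

These three requests are connected. The order $\log(1/\delta)$ cannot be improved if the sample size is fixed in advance and has to serve every system. However, a learner with a data-dependent bound can stop once that bound is small, and an unstable system becomes more informative with each step. \emph{How far below $\log(1/\delta)$ can such a learner go with only four noise moments? Can it still keep up with a learner who knows that the noise is Gaussian?}

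To be precise, let $n^\star$ be the smallest median number of transitions, on a given system, among procedures whose failure probability is at most $\delta$ on every system and every admissible noise law. Write $L=\log(1/\delta)$, and let $\rho$ be the \emph{smallest} modulus of an eigenvalue of $A$. Table~\ref{tab} summarizes what we prove.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & Known Gaussian noise & Four moments, known variance & Four moments, unknown variance\\ \hline
$\rho<1$ & $\Theta(L)$ & $\Theta(L)$ & $\Theta(L)$\\
$\rho=1$ & $\Theta(\sqrt L)$ & $\sim\frac25L/\log L$ & $\sim2L/\log L$\\
$\rho>1$ & $\Theta(\log L)$ & $\sim\sqrt{L/(2H(A))}$ & $\sim L/\log L$
\end{tabular}
\caption{Optimal median sample size as $\delta\to0$, with all else fixed. In the last two columns the kurtosis $\kappa>1$ is known, and the lower bounds for $\rho\le1$ assume that the true noise has a bounded density.}
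\label{tab}
\end{table}

\noindent\textbf{Related Work.} Finite-sample identification under light tails is studied in~\cite{Dean,Simchowitz,Sarkar,Faradonbeh}, and instance-specific Gaussian lower bounds appear in~\cite{Jedra}. Data-dependent bounds based on the empirical Gram matrix are given in~\cite{Abbasi,Dean}. For heavy tails, the closest works are~\cite{KM}, its extension to partial observations~\cite{KM2}, and the analysis by Yang and Shin~\cite{Yang} of least squares on one trajectory of a stable system. All three prove upper bounds at a fixed sample size.

Sequential estimation of a scalar autoregression goes back to Borisov and Konev~\cite{Borisov} and to Lai and Siegmund~\cite{Lai}, who stop when $\sum_tx_t^2$ crosses a threshold. Their guarantees concern mean-square error and asymptotic normality. Vovk~\cite{Vovk} gives non-asymptotic sequential intervals for the Gaussian scalar model. The regime $\delta\to0$, with a max-min constant, follows Chernoff~\cite{Chernoff} and Garivier and Kaufmann~\cite{GK}. Agrawal, Juneja and Glynn~\cite{Agrawal} treat it for bandits under a moment bound, where the optimal cost is still of order $L$. Limits of inference on a heavy-tailed mean are studied in~\cite{BS,Devroye,Hammouda}. We know of no earlier determination of the fixed-confidence complexity of linear systems under moment assumptions. Our contributions are as follows.

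$\bullet$ \textbf{Sharp Lower Bounds.} Theorem~\ref{thm:main} gives the middle column of Table~\ref{tab}. It allows arbitrary matrices, including those with repeated eigenvalues and Jordan blocks, and arbitrary adaptive resets. When $\kappa=3$, it applies even if the true noise is Gaussian. The loss therefore comes from having to guard against heavy tails, whether or not they occur.

$\bullet$ \textbf{An Arithmetic Constant.} The constant $H(A)$ detects eigenvalue ratios that are roots of unity (Proposition~\ref{prop:H}). Two systems with identical controllability Gramians can differ in sample complexity by a factor of $2\sqrt{d-1}$ in dimension $d\ge2$.

$\bullet$ \textbf{A Matching Algorithm.} We score a candidate matrix by the logarithmic size and the empirical entropy of its residuals. A short rehearsal selects the rollout lengths. This attains both constants up to any fixed factor $1+\gamma$, without knowledge of $A$.

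$\bullet$ \textbf{The Value of Knowing the Noise Level.} \texttt{Robust-SysID} needs the kurtosis but not the variance. Theorem~\ref{thm:scale} shows that every procedure with this property needs at least $(1-o(1))L/\log L$ transitions, however fast the system grows.

\noindent\textbf{Notation.} We use $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $w(i)$ for a coordinate of $w$. Floors of vectors are taken coordinatewise. The Gramian is $G_T=\sum_{t<T}A^t(A^\top)^t$. We write $a\sim b$ if $a/b\to1$. Positive constants $c,C$ may change between lines and may depend on the fixed parameters, but never on $\delta$, the sample size, or the procedure.

\section{Problem Formulation}
We use the model of~\cite{KM}:
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,\qquad x_0=0,
\end{equation}
where $A\in\R^{d\times d}$ is unknown and the $w_t$ are i.i.d.\ with an unknown law $\mu$ satisfying
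\begin{equation}\label{eq:noise}
\E[w]=0,\qquad \E[ww^\top]=\sigma^2I,\qquad \E[w(i)^4]=\kappa\sigma^4\quad\text{for all }i.
\end{equation}
The kurtosis $\kappa>1$ is known. Until Section~\ref{sec:scale}, so is $\sigma$, and we rescale to $\sigma=1$. Let $\W$ be the resulting class of laws. Every member satisfies $\E\norm w^4\le\kappa d^2$.

\noindent\textbf{Data Collection.} At step $j$ the system is in state $X_j$, with $X_1=0$, and the learner observes $Y_j=AX_j+W_j$, where $W_j$ is a fresh draw from $\mu$. The learner then continues ($X_{j+1}=Y_j$), resets ($X_{j+1}=0$), or stops and reports $\hat A$. Decisions may depend on the past and on an independent random seed. Let $\tau\le\infty$ be the number of transitions used. A \emph{rollout} of length $T$ is a run of $T$ transitions from the zero state, so its regressors are $x_0,\dots,x_{T-1}$ in~\eqref{eq:sys}. Given an accuracy $\eps>0$, a procedure is \emph{correct} if
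\begin{equation}\label{eq:correct}
\PP_{B,\nu}\big(\tau<\infty,\ \norm{\hat A-B}>\eps\big)\le\delta\qquad\text{for all }B\in\R^{d\times d},\ \nu\in\W.
\end{equation}

\begin{problem}
Fix $A$, $\mu\in\W$ and $\eps>0$. Let $n^\star$ be the least $n$ for which some correct procedure satisfies $\PP_{A,\mu}(\tau\le n)\ge1/2$. Determine the growth of $n^\star$ as $\delta\to0$.
\end{problem}

Two benchmarks put this problem in context.
\begin{enumerate}
\item Apply Theorem 2 of~\cite{KM} to rollouts of two transitions, for which its constants do not depend on $A$. It shows that \texttt{Robust-SysID} is correct with $O((\kappa d^2+d^3/\eps^2)L)$ transitions. Hence $n^\star=O(L)$.
\item Let $n^\star_{\rm G}$ be defined like $n^\star$, with $\W$ replaced by the single law $N(0,I)$. Standard tools give the following (Appendix~\ref{app:prelim}).
\end{enumerate}

\begin{proposition}[\textbf{Gaussian benchmark}]\label{prop:gauss}
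The quantity $n^\star_{\rm G}$ is $\Theta(L)$ if $\rho<1$, $\Theta(\sqrt L)$ if $\rho=1$, and $\Theta(\log L)$ if $\rho>1$.
\end{proposition}

\section{Sequential System Identification Algorithm}\label{sec:algo}
Our algorithm, \texttt{Certified-SysID}, is built on a test that takes a batch of $n$ transitions and either returns an estimate or declines. The test has three steps.

\textbf{Step 1: Scoring.} For a candidate $B$, form the residuals $R_j=Y_j-BX_j$ and their roundings $\bar R_j=\lfloor R_j\rfloor\in\mathbb Z^d$. Let $\hat p$ be the empirical distribution of $\bar R_1,\dots,\bar R_n$, and set
\[
S_0(B)=\sum_{j=1}^n\log\frac1{\hat p(\bar R_j)},\qquad S(B)=S_0(B)+4\sum_{j=1}^n\log(1+\norm{\bar R_j}).
\]

\textbf{Step 2: Calibration.} With $V=\sum_jX_jX_j^\top$, compute the ridge regression quantity
\[
F=\frac12\min_{G\in\R^{d\times d}}\Big\{\sum_j\norm{Y_j-GX_j}^2+\norm G_F^2\Big\}+\frac d2\log\det(I+V).
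\]

\textbf{Step 3: Certification.} Let $K=(1+\sqrt d+(\kappa d^2)^{1/4})^4$ and
\[
\mathcal C=\big\{B:\ S(B)\le F+n\log(5^dK)+\log(3/\delta)\big\}.
\]
If $\mathcal C$ is nonempty and has spectral-norm diameter at most $\eps$, return one of its elements. Otherwise decline.

The test compares a mixture likelihood with a maximized likelihood. It is thus a form of universal inference~\cite{Wasserman}, applied to rounded residuals.

\begin{lemma}[\textbf{Coverage}]\label{lem:cover}
For every $A$, every $\mu\in\W$ and any prescribed rollout lengths, $\PP(A\notin\mathcal C)\le\delta/3$. If $S$ is replaced by $S_0$, this holds for every i.i.d.\ noise law.
\end{lemma}

\textbf{Choosing the Rollouts.} Define the \emph{logarithmic excitation} of a batch by
\[
\Lambda=\min_{\norm v=1}\sum_j\log(1+|v^\top X_j|).
\]
Fix a slack $\gamma\in(0,1]$ and assume $L\ge3$. The algorithm runs the following stages on fresh data, and stops as soon as an estimate is returned.
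\begin{enumerate}
\item[0.] \emph{Rehearsal.} Collect $m=\lceil\log L\rceil$ rollouts of length $m$. Truncate them to lengths $T_1,\dots,T_m\ge0$ with $\sum_iT_i\le m$, chosen to maximize $\Lambda$. Set $\hat\alpha_i=T_i/m$ and $\hat H=2\Lambda/m^2$.
\item[1.] Let $n_1=(1+\gamma)(L/(2\hat H))^{1/2}$. If $n_1\le L^{2/3}$, test a batch of rollouts of lengths $\lfloor\hat\alpha_in_1\rfloor$.
\item[2.] Let $n_2=(1+\gamma)\frac25L/\log L$ and $k=\lceil4d/\gamma\rceil$. Test a batch of $k$ rollouts of length $\lfloor n_2/k\rfloor$.
\item[3.] Run \texttt{Robust-SysID} with accuracy $\eps$ and failure probability $\delta/3$.
\end{enumerate}
A test can err only if $A\notin\mathcal C$. By Lemma~\ref{lem:cover} and a union bound, the algorithm is correct. It always stops after $O(L)$ transitions.

\section{Warm Up: The Scalar Case}
For $d=1$, the reason that logarithms of the states appear can be seen without asymptotics. Write $a$ for $A$, and define
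\[
J_n=\sum_{j\le n}\log(1+\eps^2X_j^2),\qquad
\Psi_n(b)=\sum_{j\le n}\arsinh\bigg(\frac{\eps X_j(Y_j-bX_j)}{(1+\eps^2X_j^2)^{1/2}}\bigg).
\]

\begin{theorem}\label{thm:scalar}
Let $d=1$, $\eps>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Under any reset policy, it is correct to stop once $J_n\ge2\log(2/\delta)$ and report the root of $\Psi_n$.
\item[(b)] Let $\kappa=9$, and let $\mu\in\W$ be the Student law with density proportional to $(3+w^2)^{-3}$. For every correct procedure, every $a$ and every $\ell>0$,
\[
\PP_{a,\mu}(\tau<\infty,\ J_\tau\le\ell)\le\delta+(5\ell+\log2)/L.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion.} For small $\delta$, the right time to stop is when $J_n$ reaches order $L$. Under Gaussian noise, the corresponding quantity is $\sum_j\eps^2X_j^2$. The two are comparable while the states are small. A large state, however, carries exponentially less information under heavy tails, because a wrong model can explain the next observation by one shock of polynomially small probability. Informally, $J_n$ grows like $n$, $n\log n$ and $n^2$ when $|a|<1$, $|a|=1$ and $|a|>1$, which suggests the middle column of Table~\ref{tab}. The estimator in (a) is of Catoni's type~\cite{Catoni}. The proof is in Appendix~\ref{app:scalar}.

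\section{The Vector Case}
We first define the constant that governs the case $\rho>1$. For $v,z\in\R^d$, let
\begin{equation}\label{eq:h}
h(v,z)=\lim_{T\to\infty}\frac2{T^2}\sum_{t<T}\log(1+|v^\top A^tz|).
\end{equation}
Lemma~\ref{lem:rec} shows that this limit exists, gives a formula for it, and implies that it takes finitely many values, all in $[0,\log\norm A]$. An \emph{allocation} is a finite list $\alpha=(\alpha_1,\dots,\alpha_k)$ of nonnegative numbers with sum at most one. Set
\[
H(A,\alpha)=\max_{z_1,\dots,z_k\in\R^d}\ \min_{\norm v=1}\ \sum_{i=1}^k\alpha_i^2h(v,z_i),\qquad H(A)=\sup_\alpha H(A,\alpha).
\]

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
Fix $\kappa>1$, $\eps>0$, $A\in\R^{d\times d}$ and $\mu\in\W$. As $\delta\to0$, the following hold.
\begin{enumerate}
\item[(a)] If $\rho>1$, then $n^\star\sim\sqrt{L/(2H(A))}$.
\item[(b)] If $\rho=1$ and $\mu$ has a bounded density, then $n^\star\sim\frac25L/\log L$.
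\item[(c)] If $\rho<1$ and $\mu$ has a bounded density, then $n^\star=\Theta(L)$.
\end{enumerate}
In cases (a) and (b), \texttt{Certified-SysID} satisfies $\tau\le(1+\gamma+o(1))n^\star$ with probability tending to one.
\end{theorem}

\begin{proposition}[\textbf{Values of the constant}]\label{prop:H}
Let $\rho>1$.
\begin{enumerate}
\item[(i)] We have $H(A)\le\log\rho$. Equality holds, with $\alpha=(1)$, if the eigenvalues are simple and no ratio of two different ones is a root of unity. This includes $d=1$.
\item[(ii)] If $d\ge2$, then $H(A)\ge\frac{\log\rho}{4(d-1)}$. Equality holds for $A=\pm\rho I$, with $2(d-1)$ equal rollouts.
\item[(iii)] Let $A$ be $\rho$ times the planar rotation by $\varphi$. If $\varphi/\pi$ is irrational, then $H(A)=\log\rho$. If $\varphi/\pi$ has reduced denominator $q\ge2$, then $H(A)=(1-1/q)\log\rho$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Discussion.} For noise with a bounded density, the order $L$ of~\cite{KM} can be improved exactly when $\rho\ge1$. In exactly those cases, no procedure matches the Gaussian order. For a generic matrix with $\rho>1$, one long trajectory is optimal, whereas $\rho I$ calls for several. All matrices of the form $\rho Q$ with $Q$ orthogonal share the same Gramians, and also the same constant $C_A$ of~\cite{KM}. For $d\ge2$, their sample complexities nevertheless range over a factor of $2\sqrt{d-1}$. No bound expressed through those quantities alone can therefore have the sharp constant.

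\noindent\textbf{Proof Sketch for Theorem~\ref{thm:main}.} The full proof is in Appendix~\ref{app:vector}. The lower bounds start from the freedom that~\eqref{eq:noise} leaves.

\begin{lemma}[\textbf{Room in the noise class}]\label{lem:room}
There is $c_0=c_0(d,\kappa)\in(0,1)$ such that every measure $\nu_0$ with $\int(1+\norm w)^4\,d\nu_0\le c_0$ satisfies $\nu_0\le\nu$ for some $\nu\in\W$.
\end{lemma}

Given any data and any wrong matrix, we can thus place an atom at each of its residuals, as in empirical likelihood~\cite{Owen}. For the best wrong matrix, the resulting system reproduces the data \emph{exactly} with probability at least $\exp(-4\Lambda-O(n\log n))$. A correct procedure cannot dismiss that system while this probability is much larger than $\delta$. Conversely, our test succeeds once $4\Lambda$ exceeds $L$ by a small margin. Part (a) therefore reduces to the growth of $\Lambda$.

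\begin{lemma}[\textbf{Growth of the excitation}]\label{lem:growth}
Let $\rho>1$.
\begin{enumerate}
\item[(a)] Let $n\ge2$. For any rollout lengths with $\sum_iT_i\le n$, and any noise values of norm at most $n$,
$\Lambda\le\frac12n^2H\big(A,(T_i/n)_i\big)+Cn\log n$.
\item[(b)] Fix $\mu\in\W$ and $\theta>0$. Independent rollouts of lengths $\lfloor\alpha_in\rfloor$ satisfy $\Lambda\ge\frac12n^2(H(A,\alpha)-\theta)$ with probability tending to one as $n\to\infty$, uniformly over allocations $\alpha$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Challenges in Analysis.} A sum of squares is large as soon as one term is large. A sum of logarithms depends on \emph{how often} the terms are large. The sequence $v^\top A^tz$ can vanish along arithmetic progressions, and the minimizing $v$ changes with $n$, so we must also control near-cancellations. We use Szemer\'edi's theorem to show that only roots of unity can produce them at a positive fraction of times.

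For $\rho=1$, a wrong matrix can have residuals as small as $\sqrt n$. Their size contributes $4\cdot\frac12n\log n$ to the score. A further $\frac12n\log n$ arises because one noise law has to cover about $\sqrt n$ different cells. The entropy term $S_0$ collects this contribution, and the total explains the constant $2/5$. The following lemma supplies the necessary spreading in all directions at once.

\begin{lemma}[\textbf{Spreading}]\label{lem:spread}
Let $\rho\ge1$, and fix $\mu\in\W$, $k$ and $\theta>0$. With probability tending to one as $T\to\infty$, $k$ independent rollouts of length $T$ have the following property. For every unit $v$, all but at most $d-1$ of them satisfy
\[
\sup_{y\in\R}\#\{t<T:\ v^\top x_t\in[y,y+1]\}\le T^{1/2+\theta}.
\]
\end{lemma}

\section{System Identification under an Unknown Noise Level}\label{sec:scale}
We now require~\eqref{eq:correct} for every law that satisfies~\eqref{eq:noise} with some $\sigma>0$. Let $n^\star_{\rm u}$ be the resulting sample complexity. By scaling, we may still take the true law to lie in $\W$.

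\begin{theorem}[\textbf{Unknown variance}]\label{thm:scale}
Fix $\kappa>1$, $\eps>0$, $A$ and $\mu\in\W$, and let $\delta\to0$. If $\rho>1$, then $n^\star_{\rm u}\sim L/\log L$. If $\mu$ has a bounded density, then $n^\star_{\rm u}\sim2L/\log L$ for $\rho=1$, and $n^\star_{\rm u}=\Theta(L)$ for $\rho<1$.
\end{theorem}

A wrong model can now attribute large residuals to a large variance, so only the entropy term remains useful. In fact, for $\rho\ge1$ the upper bounds are attained by the test based on $S_0$, which is valid for \emph{all} i.i.d.\ noise. To first order, knowing the kurtosis without the variance is then no better than knowing nothing about the noise law. The proof is in Appendix~\ref{app:scale}.

\section{Conclusion}
We determined how far sequential sampling can improve the dependence on $\delta$ in the heavy-tailed model of~\cite{KM}, assuming a bounded noise density when $\rho\le1$. For systems with no stable mode the improvement is substantial, but it falls well short of what is possible with known Gaussian noise. Three questions remain.
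\begin{enumerate}
\item Theorems~\ref{thm:main} and~\ref{thm:scale} are asymptotic in $\delta$. What happens when $d$ grows or $\eps$ shrinks at the same time?
\item What is the sharp constant when $\rho<1$?
\item The set $\mathcal C$ is not convex. Can the same constants be reached in time polynomial in $d$?
\end{enumerate}

\appendix
\section{Preliminary Results and Facts}\label{app:prelim}
We use four known facts.
\begin{enumerate}
\item[(F1)] \emph{Data processing.} If $Q(E)\le\delta$, then $P(E)\log(1/\delta)\le\mathrm{KL}(P\,\|\,Q)+\log2$.
\item[(F2)] \emph{Kolmogorov--Rogozin inequality}~\cite{Rogozin}. Let $\mathcal Q(\xi,b)=\sup_y\PP(\xi\in[y,y+b])$. For independent real $\xi_t$ and $b>0$, we have $\mathcal Q(\sum_t\xi_t,b)\le C\big(\sum_t(1-\mathcal Q(\xi_t,b))\big)^{-1/2}$ with $C$ absolute.
\item[(F3)] \emph{Szemer\'edi's theorem}~\cite{Szemeredi}. For every $d$ and $\theta>0$, there is $b_0$ such that each subset of $\{1,\dots,b_0\}$ of size at least $\theta b_0$ contains a $d$-term arithmetic progression.
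\item[(F4)] \emph{Self-normalized bound}~\cite[Theorem 1]{Abbasi}. Let $X_j$ be predictable, let $\xi_j$ be conditionally standard normal, and put $V=\sum_jX_jX_j^\top$. With probability at least $1-\delta$, we have $\norm{(I+V)^{-1/2}\sum_jX_j\xi_j}^2\le2\log(1/\delta)+\log\det(I+V)$.
\end{enumerate}
When convenient, we extend a run beyond $\tau$ by resetting at every step.

\begin{lemma}[\textbf{A slow direction}]\label{lem:slow}
For every $A$ there is a unit $v$ such that, for all $\mu\in\W$ and all reset policies, $\E(v^\top X_j)^2\le C\sum_{t<j}\rho^{2t}$.
\end{lemma}
\begin{proof}
Take $y\in\mathbb C^d$ with $y^\top A=\lambda y^\top$ and $|\lambda|=\rho$, scaled so that $v=\operatorname{Re}y$ is a unit vector. Then $|v^\top X_j|\le|y^\top X_j|$. Whether or not a reset occurs, $|y^\top X_{j+1}|\le|\lambda y^\top X_j+y^\top W_j|$. Since $W_j$ is centered and independent of $X_j$, we get $\E|y^\top X_{j+1}|^2\le\rho^2\E|y^\top X_j|^2+\norm y^2$.
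\end{proof}

\begin{lemma}[\textbf{Anti-concentration}]\label{lem:anti}
Let $\rho\ge1$ and $\mu\in\W$. Then $\lambda_{\min}(G_s)\ge cs$ for $s\ge2d$. Moreover, $\PP(|v^\top x_s-y|\le\sqrt d)\le C/\sqrt s$ for all $s\ge1$, $y\in\R$ and unit $v$.
\end{lemma}
\begin{proof}
Let $s\ge2d$ and $v_t=(A^\top)^tv$. We claim that $\norm{v_t}\ge c$ for at least half of the times $t<s$. Some spectral projection $\Pi$ of $A^\top$, with eigenvalue $\lambda$, has $\norm{\Pi v}\ge1/d$. The function $P(t)=\lambda^{-t}\Pi v_t$ is a vector polynomial of degree less than $d$, and $\norm{P(t)}\le\norm\Pi\norm{v_t}$. If the claim fails, we can pick $d$ times below $s$ with $\norm{v_t}<c$ that are mutually at least $\lfloor s/(2d)\rfloor\ge s/(4d)$ apart. Lagrange interpolation gives $1/d\le\norm{P(0)}\le d(4d)^{d-1}\norm\Pi c$, which is false for small $c$. This proves the claim, and the bound on $G_s$ follows.

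For a unit $u$ and independent $w,w'\sim\mu$, the variable $\xi=u^\top(w-w')$ has $\E\xi^2=2$ and $\E\xi^4\le16\kappa d^2$. The Paley--Zygmund inequality gives
\[
\mathcal Q(u^\top w,1)^2\le\PP(|\xi|\le1)\le1-1/(16\kappa d^2).
\]
Apply (F2) with $b=c$ to $v^\top x_s=\sum_{t<s}v_t^\top w_{s-1-t}$, and cover an interval of length $2\sqrt d$ by intervals of length $c$. Enlarging $C$ handles $s<2d$.
\end{proof}

For $\rho>1$ we use the classical decomposition of an explosive rollout~\cite{Anderson}:
\begin{equation}\label{eq:decomp}
x_t=A^tz-\zeta_t,\qquad z=\sum_{s\ge0}A^{-s-1}w_s,\qquad\zeta_t=\sum_{s\ge t}A^{t-s-1}w_s,\qquad\E\norm{\zeta_t}^2\le C.
\end{equation}
The next proof adapts Furstenberg's maximal-mass argument for stationary measures~\cite{Furstenberg}.

\begin{lemma}[\textbf{Non-degeneracy}]\label{lem:generic}
Let $\rho>1$ and $\mu\in\W$, and let $z_1,\dots,z_k$ be independent copies of $z$. Every nonzero polynomial in $(z_1,\dots,z_k)$ is almost surely nonzero.
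\end{lemma}
\begin{proof}
By Fubini's theorem and induction, it suffices to treat $k=1$. Suppose that the law of $z$ charges a proper real algebraic set. Let $e<d$ be the least dimension of an irreducible algebraic set of positive mass. Distinct irreducible sets of dimension $e$ meet in null sets. Hence the largest mass of such a set is attained, and the maximizers form a finite family $\mathcal F$.

Write $z=A^{-1}(w_0+z')$, where $z'$ is a copy of $z$ independent of $w_0$. Then $\PP(z\in Z)=\int\PP(z\in AZ-w)\,d\mu(w)$. By maximality, for $\mu$-almost every $w$ the injective map $Z\mapsto AZ-w$ sends $\mathcal F$ into itself, and so permutes it. The union $U$ of $\mathcal F$ thus satisfies $U+w=AU=U+w'$ for all $w,w'$ in a set of full measure. The differences $w-w'$ span $\R^d$, because the covariance is $I$. So $U$ contains a translate of a full-rank lattice, which is impossible for a proper algebraic set.
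\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Take $v$ from Lemma~\ref{lem:slow} and $B=A-3\eps e_1v^\top$. The divergence between the two systems over $n$ transitions is $\frac92\eps^2\sum_{j\le n}\E(v^\top X_j)^2$. This is $O(n)$, $O(n^2)$ and $O(\rho^{2n})$ in the three cases. Applying (F1) to $\{\tau\le n,\norm{\hat A-A}\le\eps\}$ gives the lower bounds.

The upper bound $O(L)$ follows from~\cite{KM}. For the other two, apply (F4) to each row. With probability $1-\delta$, if $V\succeq I$ then the least-squares estimate satisfies
\[
\norm{\hat A-A}^2\le2d\,\frac{2\log(d/\delta)+\log\det(I+V)}{\lambda_{\min}(V)}.
\]
So it is correct to collect $d$ rollouts of length $T$, and to stop only if $V\succeq I$ and the right side is at most $\eps^2$. The $d$ states at time $t$ form a matrix $G_t^{1/2}Z_t$, where $Z_t$ is a standard Gaussian $d\times d$ matrix. Choose $c$ with $\PP(\lambda_{\min}(Z_tZ_t^\top)<c)\le1/16$. By Markov's inequality, with probability at least $7/8$, half or more of the times $t\in[T/2,T)$ have $Z_tZ_t^\top\succeq cI$. Then $\lambda_{\min}(V)\ge c'T\lambda_{\min}(G_{\lceil T/2\rceil})$. For $\rho=1$ this is at least $c''T^2$, by Lemma~\ref{lem:anti}. For $\rho>1$ it is exponential in $T$, since $\lambda_{\min}(G_s)\ge\norm{A^{1-s}}^{-2}$. Also $\log\det(I+V)\le CT$ with probability at least $7/8$. Taking $T=C\sqrt L$ or $T=C\log L$, respectively, finishes the proof.
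\end{proof}

\section{Proof of Theorem~\ref{thm:scalar}: The scalar case}\label{app:scalar}
(a) Condition on the past, and let $s=\eps X_j$. The $j$th term of $\Psi_n(a+\eps)$ is $\arsinh\xi$, where $\xi=s(W_j-s)/\sqrt{1+s^2}$. We have $\E\xi=-s^2/\sqrt{1+s^2}$ and $\E\xi^2=s^2$. By Jensen's inequality,
\[
\E e^{\arsinh\xi}=\E\big[\xi+\sqrt{1+\xi^2}\big]\le-\frac{s^2}{\sqrt{1+s^2}}+\sqrt{1+s^2}=\frac1{\sqrt{1+s^2}}.
\]
Thus $\exp(\Psi_n(a+\eps)+J_n/2)$ is a nonnegative supermartingale started at one. At the stopping time some $X_j$ is nonzero, so $\Psi_\tau$ decreases strictly from $+\infty$ to $-\infty$. If its root exceeds $a+\eps$, the supermartingale has reached $2/\delta$. By Ville's inequality, this has probability at most $\delta/2$. The same argument applies to $-\Psi_n(a-\eps)$.

(b) Let $f$ be the Student density. By Jensen's inequality and symmetry,
\[
\mathrm{KL}\big(f\,\|\,f(\cdot-s)\big)=3\,\E\log\Big(1+\frac{s^2-2sW}{3+W^2}\Big)\le3\log(1+s^2/3).
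\]
For the alternative $a+\sqrt5\eps$, step $j$ therefore contributes at most $3\log(1+\frac53\eps^2X_j^2)\le5\log(1+\eps^2X_j^2)$. Halt the run at time $n$, or just before a step that would take $J$ above $\ell$. This is possible because $X_j$ is known before step $j$. The total divergence is then at most $5\ell$. The event $\{\tau\le n,\ J_\tau\le\ell,\ |\hat a-a|\le\eps\}$ is determined by the halted run, and it is an error under the alternative. Apply (F1), let $n\to\infty$, and add the error probability $\delta$ under $a$. \qed

\section{Proof of Theorem~\ref{thm:main}: The vector case}\label{app:vector}
\subsection{The test and the noise class}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $p$ be the law of $\bar W_j=\lfloor W_j\rfloor$. By Minkowski's inequality, $y\mapsto p(y)(1+\norm y)^4/K$ has total mass at most one. The empirical distribution maximizes the likelihood among all such functions, so
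\[
\prod_j\frac{p(\bar W_j)(1+\norm{\bar W_j})^4}K\le\prod_j\hat p(\bar W_j),\qquad\text{that is,}\qquad e^{S(A)}\le\frac{K^n}{\prod_jp(\bar W_j)}.
\]
Let $\phi(y)=e^{-\norm y^2/2}$, and let $\mathcal N$ be the standard Gaussian measure on $\R^{d\times d}$. Completing the square gives $e^{-F}=\int\prod_j\phi(Y_j-GX_j)\,d\mathcal N(G)$. For any fixed $b\in\R^d$,
\[
\E\frac{\phi(W_j+b)}{p(\bar W_j)}\le\sum_{y\in\mathbb Z^d}\ \sup_{w\in y+[0,1)^d}\phi(w+b)\le(2+\sqrt{2\pi})^d\le5^d.
\]
Use this with $b=(A-G)X_j$, conditioning successively on the past, and then integrate over $G$. We get $\E e^{S(A)-F}\le(5^dK)^n$, and Markov's inequality proves the first claim. For an arbitrary noise law, $e^{S_0(A)}\le1/\prod_jp(\bar W_j)$, and the same argument applies.
\end{proof}

We record three observations for later use. Call $B$ \emph{far} if $\norm{A-B}>\eps/2$.

First, $0\le\E F\le Cn$ and $F\ge0$ for any prescribed rollout lengths. To see this, take $G=A$ and use $\E\operatorname{tr}V\le C^n$. Together with Lemma~\ref{lem:cover}, this shows that the test returns an estimate with probability tending to one whenever, for some $c>0$,
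\begin{equation}\label{eq:success}
n=o(L)\qquad\text{and}\qquad\PP\big(S(B)\ge(1+c)L\text{ for all far }B\big)\to1.
\end{equation}
The same holds for the test based on $S_0$.

Second, for a far $B$, let $u,v$ be top left and right singular vectors of $A-B$, with singular value $s>\eps/2$. Then $u^\top R_j=s\,v^\top X_j+u^\top W_j$, so
\begin{equation}\label{eq:sing}
|u^\top\bar R_j-s\,v^\top X_j|\le\norm{W_j}+\sqrt d.
\end{equation}

Third, let $\mathcal I$ be a set of indices on which $\bar R_j$ takes no value more than $M$ times. Then $\sum_{j\in\mathcal I}\hat p(\bar R_j)\le M$. All terms of $S_0$ are nonnegative, so the AM--GM inequality gives
\begin{equation}\label{eq:entropy}
S_0(B)\ge|\mathcal I|\log(|\mathcal I|/M).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:room}]
Let $m_0=\nu_0(\R^d)$. We take $\nu=\nu_0+(1-m_0)\,\mathrm{Law}(b+M\xi)$, where
\[
b=-\frac{\int w\,d\nu_0}{1-m_0},\qquad M=\Big(\frac{I-\int ww^\top d\nu_0}{1-m_0}-bb^\top\Big)^{1/2}.
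\]
Here $\xi$ has independent symmetric coordinates with variance one and fourth moments $\kappa_j\ge1$; laws on $\{0,\pm\sqrt{\kappa_j}\}$ will do. Then $\nu$ has mean zero and covariance $I$. The $i$th coordinate of $b+M\xi$ has fourth moment
\[
b(i)^4+6b(i)^2(M^2)_{ii}+3(M^2)_{ii}^2+\sum_jM_{ij}^4(\kappa_j-3).
\]
The fourth-moment conditions on $\nu$ are thus a linear system in $(\kappa_j)$. As $c_0\to0$, we have $b\to0$ and $M\to I$, and this system tends to $\kappa_j=\kappa$, uniformly in $\nu_0$. Since $\kappa>1$, for small $c_0$ the matrix $M$ is well defined and the system has a solution with all $\kappa_j>1$.
\end{proof}

\subsection{Linear recurrences and the growth of the excitation}
In this subsection $\rho>1$. Choose $q\ge1$ so that every ratio of eigenvalues of $A$ that is a root of unity has $q$th power one. Put $D=A^q$. Then no ratio of distinct eigenvalues of $D$ is a root of unity. Let $\Pi_\beta$ be the spectral projection of $D$ for the eigenvalue $\beta$. The Jordan form gives
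\begin{equation}\label{eq:jordan}
\norm{\Pi_\beta D^k}\le C(1+|k|)^d|\beta|^k\qquad(k\in\mathbb Z).
\end{equation}
Call $\beta$ \emph{visible} for $(v,z)$ if $v^\top\Pi_\beta D^lz\ne0$ for some $0\le l<d$. Let $g(v,z)$ be the largest value of $q^{-1}\log|\beta|$ over visible $\beta$, or zero if there is none.

Szemer\'edi's theorem is a known route to density versions of the Skolem--Mahler--Lech theorem on exact zeros; see~\cite{Denis}. We need a version for near-zeros that tolerates a moving direction.

\begin{lemma}[\textbf{Recurrences}]\label{lem:rec}
The limit~\eqref{eq:h} exists and equals $q^{-1}\sum_{r=0}^{q-1}g(v,A^rz)$. Writing $\Sigma_T(v,z)=\sum_{t<T}\log(1+|v^\top A^tz|)$, we also have:
\begin{enumerate}
\item[(i)] $\Sigma_T(v,z)\le\frac12T^2h(v,z)+CT\log(2+T+\norm v\norm z)$ for all $T,v,z$.
\item[(ii)] If $T_n\to\infty$ and $v_n\to v$, then $\liminf_n2\Sigma_{T_n}(v_n,z)/T_n^2\ge h(v,z)$.
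\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) and (ii) with $h$ defined by the stated formula. The limit~\eqref{eq:h} then follows.

(i) By the Cayley--Hamilton theorem, an invisible $\beta$ has $v^\top\Pi_\beta D^kz=0$ for all $k\ge0$. For $t\equiv r\pmod q$, \eqref{eq:jordan} therefore gives $|v^\top A^tz|\le C(1+t)^d\norm v\norm z\,e^{tg(v,A^rz)}$. Take logarithms and sum.

(ii) We first note that $\mathbb C[D^b]=\mathbb C[D]$ for every $b\ge1$. Indeed, taking $b$th powers keeps distinct eigenvalues of $D$ distinct. It also preserves the sizes of the Jordan blocks, since $D$ is invertible. So the two minimal polynomials have equal degree, and the inclusion $\mathbb C[D^b]\subseteq\mathbb C[D]$ is an equality. Hence every $M\in\mathbb C[D]$ can be written as
\begin{equation}\label{eq:algebra}
M=\sum_{j<d}a_jD^{bj}\qquad\text{with}\qquad\sum_j|a_j|\le C_b\norm M.
\end{equation}

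Fix a residue $r$ with $g(v,A^rz)>0$, and put $z'=A^rz$. Let $\beta$ be a visible eigenvalue of largest modulus, with $v^\top\Pi_\beta D^lz'\ne0$. Write $T=T_n$ and $y_k=v_n^\top D^kz'$. Call $k\in\{0,\dots,T\}$ \emph{bad} if $|y_k|<T^{-d-1}|\beta|^k$. We claim that only $o(T)$ indices are bad.

Otherwise, a fixed positive fraction of them are bad along a subsequence. Apply (F3) to a suitable block of fixed length $b_0$. It yields bad indices $k,k+b,\dots,k+(d-1)b$ with $1\le b\le b_0$. Now apply~\eqref{eq:algebra} to $M=\Pi_\beta D^{l-k}\in\mathbb C[D]$, and use~\eqref{eq:jordan}:
\[
|v_n^\top\Pi_\beta D^lz'|=\Big|\sum_{j<d}a_jy_{k+bj}\Big|\le CT^d|\beta|^{-k}\cdot T^{-d-1}|\beta|^{k+b_0d}\longrightarrow0.
\]
The left side tends to a nonzero limit, which is a contradiction. So the times $t\equiv r$ contribute at least $\frac{T^2}{2q^2}\log|\beta|-o(T^2)=\frac{T^2}{2q}g(v,A^rz)-o(T^2)$ to $\Sigma_T(v_n,z)$. Sum over $r$.
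\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
(a) Extend the noise of each rollout by zeros and apply~\eqref{eq:decomp}. The vectors $z_i$ and all remainders $\zeta_t$ have norm at most $Cn$. For each unit $v$, it follows that $\Lambda\le\sum_i\Sigma_{T_i}(v,z_i)+Cn\log n$. Apply Lemma~\ref{lem:rec}(i), and choose $v$ to minimize $\sum_iT_i^2h(v,z_i)$.

(b) First fix $\alpha$. For $\mathbf z=(z_1,\dots,z_k)$, let $\Phi(\mathbf z)=\min_{\norm v=1}\sum_i\alpha_i^2h(v,z_i)$. We show that $\Phi(\mathbf z)=H(A,\alpha)$ almost surely when the $z_i$ come from~\eqref{eq:decomp}.

A \emph{pattern} $\mathcal E$ assigns a set $\mathcal E_{ir}$ of eigenvalues of $D$ to each $i\le k$ and $0\le r<q$. Let $Z_{\mathcal E}$ be the set of $\mathbf z$ for which some unit $v$ makes every $\beta\in\mathcal E_{ir}$ invisible for $(v,A^rz_i)$, for all $i,r$. These conditions form a real homogeneous linear system in $v$, with coefficients linear in $\mathbf z$. So $Z_{\mathcal E}$ is defined by vanishing minors, and is algebraic. Suppose $\Phi(\mathbf z)<H(A,\alpha)$, and let $\mathcal E$ list the invisible eigenvalues for a minimizing $v$. Then $\mathbf z\in Z_{\mathcal E}$, and $\Phi\le\Phi(\mathbf z)$ throughout $Z_{\mathcal E}$, so $Z_{\mathcal E}$ is proper. There are finitely many patterns, and Lemma~\ref{lem:generic} gives the assertion.

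Next, by~\eqref{eq:decomp},
\[
\Lambda\ge\min_{\norm v=1}\sum_i\Sigma_{\lfloor\alpha_in\rfloor}(v,z_i)-\sum_{i,t}\norm{\zeta^{(i)}_t},
\]
and the last sum has expectation $O(n)$. Along any sequence $n\to\infty$, the minimizers have a convergent subsequence. By Lemma~\ref{lem:rec}(ii), the minimum is therefore at least $\frac12n^2(\Phi(\mathbf z)-o(1))$. This proves (b) for fixed $\alpha$.

For uniformity, round each $\alpha_i$ down to a multiple of $1/N$. This can only decrease $\Lambda$, and it lowers $H(A,\alpha)$ by at most $(2/N)\log\norm A$. Up to ordering and zero entries, only finitely many rounded allocations exist. Take $N$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
Order each allocation decreasingly.

(i) For the vector $v$ of Lemma~\ref{lem:slow}, we have $|v^\top A^tz|\le C\rho^t\norm z$. Hence $h(v,z)\le\log\rho$ for all $z$, and the upper bound follows from $\sum_i\alpha_i^2\le1$. Under the stated condition, we may take $q=1$ and a cyclic vector $z$. Every unit $v$ then has a visible eigenvalue, so $h(v,z)\ge\log\rho$.

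(ii) Take $k=2(d-1)$ vectors $z_i$, any $d$ of which are independent. There is $c>0$ such that, for each $y\ne0$, at most $d-1$ indices have $|y^\top z_i|<c\norm y$. Apply this to $y=(A^\top)^tv$, whose norm is at least $\norm{A^{-t}}^{-1}=\rho^{t-o(t)}$. We obtain $\sum_ih(v,z_i)\ge(d-1)\log\rho$, and $\alpha_i=1/k$ gives the lower bound. For $A=\pm\rho I$ and any $z_i$, choose $v$ orthogonal to $z_1,\dots,z_{d-1}$. With $a=\sum_{i<d}\alpha_i$,
\[
\frac{H(A,\alpha)}{\log\rho}\le\sum_{i\ge d}\alpha_i^2\le\alpha_{d-1}(1-a)\le\frac{a(1-a)}{d-1}\le\frac1{4(d-1)}.
\]

(iii) The irrational case follows from (i). In the rational case, $A^q=\pm\rho^qI$, and for $z\ne0$ the vectors $z,Az,\dots,A^{q-1}z$ span distinct lines. So $h(v,z)=(1-1/q)\log\rho$ if $v$ is orthogonal to one of them, and $h(v,z)=\log\rho$ otherwise. The allocation $(1)$ gives the lower bound. For the upper bound, choose $v\perp z_1$ and note that $\sum_i\alpha_i^2-\alpha_1^2/q\le\alpha_1-\alpha_1^2/q\le1-1/q$ when $q\ge2$.
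\end{proof}

\subsection{The lower bounds}
The next lemma lets the alternative system depend on the observed history, even for randomized procedures.

\begin{lemma}[\textbf{Pathwise change of measure}]\label{lem:path}
Let $\mu\in\W$, and let a procedure satisfy~\eqref{eq:correct} over a class $\W'\supseteq\W$. Fix $n$ and $\Gamma\ge0$. Consider all histories $(X_j,Y_j)_{j\le l}$, $l\le n$, that $A$ can generate with any resets and with noise of norm at most $n$. Suppose that for each of them there are $B$ and $\nu\in\W'$ with
\[
\norm{B-A}>2\eps\qquad\text{and}\qquad\prod_{j\le l}\nu(\{Y_j-BX_j\})\ge e^{-\Gamma}.
\]
Then $\PP_{A,\mu}(\tau\le n)\le\delta+\kappa d^2n^{-3}+2^n\delta e^\Gamma$.
\end{lemma}
\begin{proof}
Fix $l\le n$ and the positions of the resets; there are $2^n$ choices in all. The noise $W_1,\dots,W_l$ then determines a history $\omega$ under $A$. Let $\chi(\omega)$ be the probability, over the seed alone, that the procedure, when shown $Y_1,\dots,Y_l$, makes exactly these resets, stops at $l$, and reports a matrix within $\eps$ of $A$. Suppose all $\norm{W_j}\le n$, and take $(B,\nu)$ for $\omega$. Under $(B,\nu)$ this run has probability at least $\chi(\omega)e^{-\Gamma}$, and it is an error. Hence $\chi(\omega)\le\delta e^\Gamma$.

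Average over the noise under $\mu$, and sum over the $2^n$ choices. Then add the probability of an inaccurate report, which is at most $\delta$, and the probability that some $\norm{W_j}>n$, which is at most $\kappa d^2n^{-3}$.
\end{proof}

\textbf{The case $\rho>1$.} Given a history as in Lemma~\ref{lem:path}, let $v$ attain $\Lambda$ and set $B=A-3\eps e_1v^\top$. The residuals are $R_j=W_j+3\eps(v^\top X_j)e_1$. Apply Lemma~\ref{lem:room} to the measure with an atom of mass $c_0n^{-1}(1+\norm{R_j})^{-4}$ at each $R_j$. By Lemma~\ref{lem:growth}(a), the resulting $\nu$ satisfies
\[
-\sum_j\log\nu(\{R_j\})\le4\Lambda+Cn\log n\le2H(A)n^2+C'n\log n=:\Gamma.
\]
For fixed $\theta\in(0,1)$ and $n=\lfloor(1-\theta)\sqrt{L/(2H(A))}\rfloor$, we have $2^n\delta e^\Gamma\to0$. Thus $\PP(\tau\le n)\to0$, uniformly over correct procedures.

\textbf{The case $\rho\le1$.} Let $f$ be the bounded density of $\mu$. Take $v$ from Lemma~\ref{lem:slow}, and again let $B=A-3\eps e_1v^\top$. Fix $\theta>0$. By Lemma~\ref{lem:room}, for small $c$ some $\nu\in\W$ dominates the measure with density
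\[
f_1(w)=c\,(1+|w(1)|)^{-5-\theta}\prod_{i\ge2}e^{-|w(i)|}.
\]
Let $Z=\sum_{j\le n}\log(f(W_j)/f_1(R_j))$ and $E=\{\tau\le n,\norm{\hat A-A}\le\eps\}$. Given the seed, $(Y_j)_{j\le n}$ has density $\prod_jf(Y_j-AX_j)$ under $(A,\mu)$. Its law under $(B,\nu)$ dominates the measure with density $\prod_jf_1(Y_j-BX_j)$. Hence $\delta\ge\PP_{B,\nu}(E)\ge\E_{A,\mu}[1_Ee^{-Z}]$. For every $\Gamma$, it follows that
\begin{equation}\label{eq:com}
\PP_{A,\mu}(\tau\le n)\le\delta+\PP_{A,\mu}(Z>\Gamma)+\delta e^\Gamma.
\end{equation}
Since $f$ is bounded,
\[
Z\le Cn+C\sum_j\norm{W_j}+(5+\theta)\sum_j\log(1+|v^\top X_j|).
\]
If $\rho<1$, then $\E|v^\top X_j|\le C$, and Markov's inequality gives $\PP(Z>Cn)\le1/4$. By~\eqref{eq:com}, $n^\star\ge cL$. Together with $n^\star=O(L)$, this proves part (c).

If $\rho=1$, use $\log(1+|x|)\le\frac12\log n+|x|/\sqrt n$ and $\E|v^\top X_j|\le C\sqrt n$. Now $\PP(Z>\Gamma)\le1/4$ for $\Gamma=\frac{5+\theta}2n\log n+Cn$. By~\eqref{eq:com}, $n^\star\ge(\frac2{5+\theta}-o(1))L/\log L$. Let $\theta\to0$.

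\subsection{The upper bounds}
\textbf{The case $\rho>1$.} With probability at least $1-\kappa d^2/m^2$, all noise in the rehearsal has norm at most $m$. Lemma~\ref{lem:growth}(a) then gives $\hat H\le H(A,\hat\alpha)+o(1)\le H(A)+o(1)$. For each fixed $\alpha$, Lemma~\ref{lem:growth}(b) gives $\hat H\ge H(A,\alpha)-o_{\PP}(1)$. So both $\hat H$ and $H(A,\hat\alpha)$ converge in probability to $H(A)$, which is positive by Proposition~\ref{prop:H}. In particular, Stage 1 is run with probability tending to one.

Condition on the rehearsal. By~\eqref{eq:sing}, every far $B$ satisfies $1+|v^\top X_j|\le C(1+\norm{\bar R_j})(1+\norm{W_j})$. Lemma~\ref{lem:growth}(b) thus gives, simultaneously for all far $B$,
\[
S(B)\ge4\Lambda-O_{\PP}(n_1)\ge2n_1^2\big(H(A)-o_{\PP}(1)\big)=\big((1+\gamma)^2-o_{\PP}(1)\big)L.
\]
By~\eqref{eq:success}, $\tau\le m^2+n_1$ with probability tending to one. Since $\gamma$ can be arbitrarily small, part (a) follows.

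\textbf{The case $\rho=1$.} A net of directions would be too large here, because $A$ may also have explosive modes. We instead use sample compression, in the spirit of~\cite{LW}.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Call a rollout \emph{$b$-crowded} for $v$ if, for some $t_0$, more than $T^{1/2+\theta}$ times $t\in[t_0,T)$ satisfy $|v^\top(x_t-x_{t_0})|\le b$. A rollout that violates the conclusion is $1$-crowded: take $t_0$ to be its first visit to the offending interval.

Fix a unit $v$ and $t_0$. Let $M$ count the times $t\in(t_0,T)$ with $|v^\top(x_t-x_{t_0})|\le\sqrt d$. Given the past up to time $t$, the variable $v^\top x_{t+s}$ is a shifted copy of $v^\top x_s$. By Lemma~\ref{lem:anti}, $\E\binom Ml\le(\sum_{s\le T}C/\sqrt s)^l\le(2C\sqrt T)^l$ for every $l$. Markov's inequality and a union bound over $t_0$ give
\begin{equation}\label{eq:crowd}
\PP(\text{the rollout is }\sqrt d\text{-crowded for }v)\le C_lT^{1-\theta l}.
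\end{equation}

Now suppose that $d$ rollouts are $1$-crowded for the same unit $v$. Let $\mathcal D$ be the set of differences $x_t-x_{t_0}$ that witness this. Let $i$ index a coordinate of $v$ of largest modulus. The polytope
\[
\{v':\ v'(i)=1,\ \norm{v'}_\infty\le1,\ |v'^\top y|\le\sqrt d\text{ for all }y\in\mathcal D\}
\]
contains $v/v(i)$, so it has a vertex $v'$. This vertex is the unique solution of $v'(i)=1$ and $d-1$ further active constraints. At least one of the $d$ rollouts appears in none of these constraints. Since $\norm{v'}\ge1$, that rollout is $\sqrt d$-crowded for $v'/\norm{v'}$.

There are $O(T^{2d})$ ways to specify $i$, the indices and signs of the constraints, and an unused rollout. For each specification, the solution $v'$, if unique, is determined by rollouts independent of the unused one. So~\eqref{eq:crowd} applies conditionally on them. A union bound with $l>(2d+1)/\theta$ finishes the proof.
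\end{proof}

Consider Stage 2, with $T=\lfloor n_2/k\rfloor$, and fix $\theta\in(0,1/6)$. With probability tending to one, the event of Lemma~\ref{lem:spread} holds and only $o(T)$ noise vectors have norm above $T^\theta$. Work on this event. Given a far $B$, take $v$ from~\eqref{eq:sing}. Let $\mathcal I$ consist of the transitions, in the rollouts that satisfy the bound of Lemma~\ref{lem:spread} for $v$, such that
\[
\norm{W_j}\le T^\theta\qquad\text{and}\qquad|v^\top X_j|\ge T^{1/2-2\theta}.
\]
There are at least $k-d+1$ such rollouts. The second condition removes $O(T^{1-\theta})$ of their transitions, so $|\mathcal I|\ge(k-d)T$ for large $T$.

By~\eqref{eq:sing}, $\norm{\bar R_j}\ge cT^{1/2-2\theta}$ on $\mathcal I$. Also, indices of $\mathcal I$ that share a value of $\bar R_j$ have $v^\top X_j$ in a common interval of length $CT^\theta$. There are thus at most $CT^{1/2+2\theta}$ of them. Using~\eqref{eq:entropy}, we obtain for all far $B$
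\begin{equation}\label{eq:unit}
S_0(B)\ge(k-d)(\tfrac12-2\theta)T\log T-CT,\qquad S(B)\ge(k-d)(\tfrac52-10\theta)T\log T-CT.
\end{equation}
Our choice of $k$ ensures $(1+\gamma)(1-d/k)\ge1+\gamma/2$. For small $\theta$, the bound on $S(B)$ therefore verifies~\eqref{eq:success}. Hence $\tau\le m^2+L^{2/3}+n_2$ with probability tending to one. This proves part (b) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:scale}: Unknown noise level}\label{app:scale}
For $\rho<1$, we have $n^\star\le n^\star_{\rm u}=O(L)$, because \texttt{Robust-SysID} does not use $\sigma$. It remains to treat $\rho\ge1$.

\textbf{Lower bounds.} By rescaling Lemma~\ref{lem:room}, a measure $\nu_0$ is dominated by an admissible law whenever $\int(1+\norm w/\sigma)^4d\nu_0\le c_0$ for some $\sigma>0$. Given any history, take $B=A-3\eps I$ and $\sigma>\max_j\norm{R_j}$, and put mass $c_0/(16n)$ at each residual. Lemma~\ref{lem:path} applies with $\Gamma=n\log(16n/c_0)$. Hence $n^\star_{\rm u}\ge(1-o(1))L/\log L$ for every $A$ and $\mu$.

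For $\rho=1$ and bounded $f$, repeat the derivation of~\eqref{eq:com} with $\sigma=\sqrt n$ and
\[
f_1(w)=c\,n^{-1/2}e^{-|w(1)|/\sqrt n}\prod_{i\ge2}e^{-|w(i)|},
\]
where $c$ does not depend on $n$. Now $Z\le\frac12n\log n+Cn+C\sum_j(\norm{W_j}+|v^\top X_j|/\sqrt n)$. By Lemma~\ref{lem:slow}, we may take $\Gamma=\frac12n\log n+Cn$. This gives $n^\star_{\rm u}\ge(2-o(1))L/\log L$.

\textbf{Upper bounds.} Fix $\gamma\in(0,1]$ and $k=\lceil4d/\gamma\rceil$. Apply the test based on $S_0$ to $k$ rollouts of length $T=\lfloor n/k\rfloor$, and fall back on \texttt{Robust-SysID} if it declines. This is correct by Lemma~\ref{lem:cover}. For $\rho=1$, the first bound in~\eqref{eq:unit} verifies~\eqref{eq:success} with $n=2(1+\gamma)L/\log L$.

For $\rho>1$, use~\eqref{eq:decomp}. By Lemma~\ref{lem:generic}, almost surely any $d$ of $z_1,\dots,z_k$ are linearly independent. So there are random constants $0<c_z<C_z$ with the following property. For each $y\ne0$, all $i$ satisfy $|y^\top z_i|\le C_z\norm y$, and all but at most $d-1$ satisfy $|y^\top z_i|\ge c_z\norm y$.

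Given a far $B$, take $u,v,s$ from~\eqref{eq:sing} and write $v_t=(A^\top)^tv$. Let $\mathcal I$ consist of the transitions $(i,t)$ with $t\ge\sqrt T$ and $|v_t^\top z_i|\ge c_z\norm{v_t}$. Then $|\mathcal I|\ge(k-d)T$ for large $T$. With probability tending to one, all noise vectors and remainders $\zeta_t$ have norm at most $T$. This is negligible compared with $\norm{v_t}\ge\norm{A^{-t}}^{-1}$ for $t\ge\sqrt T$. Hence~\eqref{eq:sing} gives, uniformly in $B$,
\[
\tfrac12c_z\,s\norm{v_t}\le|u^\top\bar R_{(i,t)}|\le2C_z\,s\norm{v_t}\qquad\text{for }(i,t)\in\mathcal I.
\]
Choose $b$ so that $\norm{A^{-l}}<c_z/(4C_z)$ for all $l\ge b$. This $b$ is almost surely finite, and it depends on neither $T$ nor $B$. Since $\norm{v_t}\le\norm{A^{-l}}\norm{v_{t+l}}$, two transitions of $\mathcal I$ with the same rounded residual have times less than $b$ apart. So~\eqref{eq:entropy} holds with $M=kb$, and $S_0(B)\ge(k-d)T\log T-O_{\PP}(T)$ for all far $B$. This verifies~\eqref{eq:success} with $n=(1+\gamma)L/\log L$. Letting $\gamma\to0$ completes the proof. \qed

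\end{document}
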